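# A SHORT ANALYSIS OF PRIVATE FEDERATED NON-CONVEX OPTIMIZATION IN THE SHUFFLED MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the privacy and utility guarantees of CE-PSGM, the federated algorithm of Wang, Zhou, Patel, Tang and Saha (2024). For utility, an exact identity replaces the recursion over local steps, and one variance bound covers both sampling and local randomization. The resulting rate is slightly sharper than the original one. For privacy, an elementary likelihood-ratio computation replaces the two amplification theorems, for shuffling and for subsampling, on which the original proof rests. We also show by counterexamples that three details of the original statements need correcting.

## 1 INTRODUCTION

Suppose that $M$ clients hold $n$ records each and seek an approximate stationary point of

$$F(x)=\frac1M\sum_{m=1}^M F_m(x),\qquad F_m(x)=\frac1n\sum_{i=1}^n f(x;z_i^m),\qquad x\in\mathbb R^d, \tag{1.1}$$

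where $f$ is smooth and possibly non-convex. They communicate for $R$ rounds with an **untrusted server**, and they require **record-level differential privacy** (DP). A **shuffler** is available to permute their reports before the server reads them.

Wang et al. (2024), cited below as [W], introduced CE-PSGM for this problem. Their main result is a convergence rate [W, Theorem 4.2] at the noise levels prescribed by their privacy guarantee [W, Theorem 4.1]. We know of no other proof of these results. We reprove both, and Table 1 shows which steps become unnecessary.

Table 1: Comparison of the two analyses.

| Step | Proof in [W] | This paper |
|---|---|---|
| Local error | Recursion over local steps, with Young's inequality at each step | One telescoping identity |
| Server error | Four noise terms; the summation is deferred to Patel et al. (2022) | One noise term, summed directly |
| Tuning | Two noise levels, which produce cross terms | One noise level, no cross terms |
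| Shuffled reports | The theorem of Feldman et al. (2023), then that of Bun et al. (2018) | Hoeffding's lemma and a Chernoff bound |
| Local Gaussian noise | Quoted from Bun et al. (2018) | A second-order Taylor bound |

**Related work.** CE-PSGM is a private version of the method of Patel et al. (2022). Its closest private relatives are due to Murata & Suzuki (2023) and Lowy et al. (2023). Like [W], we absorb the estimation error into the negative term of a standard descent inequality (see Li et al., 2021). We also use the STORM error recursion (Cutkosky & Orabona, 2019) and the orthogonality of SARAH noise increments (Nguyen et al., 2017; Fang et al., 2018). Our identity says that a client runs SARAH on its own objective plus a linear correction. This view of local work comes from DANE (Shamir et al., 2014). It also underlies the analyses of different, non-private algorithms by Karagulyan et al. (2024) and Jiang et al. (2025).

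The shuffling argument uses the clones of Feldman et al. (2021), which are related to the privacy blanket of Balle et al. (2019). Combining a sub-Gaussian likelihood ratio with a tail bound on the number of clones is due to Girgis et al. (2021a). The closest result is that of Girgis et al. (2021b), who add subsampling through ternary divergences, for discrete randomizers and integer Rényi orders. Our change is to clone a distribution that already contains the sampling coin, so that no subsampling theorem is needed.

**Contributions.**

- We prove the utility guarantee from smoothness and elementary variance computations (Appendix A.3). This proof does not depend on the privacy analysis.
- We show that the additional errors which [W] attribute to mini-batching at the server can be dropped.
- We prove the privacy guarantee without quoting an amplification theorem and without a lower bound on the batch sizes (Appendix A.2).

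**Notation.** Norms are Euclidean, $D_F=F(x_0)-\inf F<\infty$, and $\Lambda=\log(1/\delta)$. The variance of a random vector $Y$ is $\mathbb E\|Y-\mathbb EY\|^2$. Batches are drawn uniformly without replacement, independently of one another. The symbols $O$, $\Omega$ and $\asymp$ hide no logarithms.

## 2 PRELIMINARIES

The assumptions are those of [W].

**Assumption 2.1.** For every record $z$, the function $f(\cdot;z)$ is $G$-Lipschitz.

**Assumption 2.2.** For every record $z$, the gradient $\nabla f(\cdot;z)$ is $L$-Lipschitz.

**Assumption 2.3.** For all $m$ and $x$, $\|\nabla^2F_m(x)-\nabla^2F(x)\|\le\tau$.

We use Assumption 2.3 only through its consequence that $\Delta_m:=\nabla F_m-\nabla F$ is $\tau$-Lipschitz.

Two datasets are adjacent if one arises from the other by replacing a single record. Let $P,Q$ denote the output laws of a mechanism on an arbitrary ordered pair of adjacent datasets.

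**Definition 2.4 (DP).** The mechanism is $(\epsilon,\delta)$-DP if $P(S)\le e^\epsilon Q(S)+\delta$ for all such $P,Q$ and all events $S$.

**Definition 2.5 (RDP).** For $\alpha>1$, put $H_\alpha=\mathbb E_Q(dP/dQ)^\alpha$. The mechanism is $(\alpha,\rho)$-RDP if $H_\alpha\le e^{(\alpha-1)\rho}$ for all such $P,Q$.

The algorithm makes two kinds of releases, and we prove one lemma for each.

**Lemma 2.6 (Sampling and shuffling).** Let a randomizer have output laws $P_z$ with $P_z\le\theta P_{z'}$ for all records $z,z'$. Each client samples $B$ records and randomizes them independently, and all $MB$ reports are shuffled. For every $\alpha\ge2$, this mechanism is $\big(\alpha,\ 32\,\theta(\theta-1)^2\alpha B/(Mn^2)\big)$-RDP.

For large $\theta$, the dependence on $\theta$ is worse than in Feldman et al. (2023). The theorems of [W] concern only $\theta=O(1)$.

**Lemma 2.7 (Sampling and Gaussian noise).** Let $\phi$ map records into the unit ball, and let $\mathcal B$ be a batch of $b$ out of $n$ records. For $2\le\alpha\le b^2\sigma^2/16$, the release $\frac1b\sum_{z\in\mathcal B}\phi(z)+N(0,\sigma^2I)$ is $\big(\alpha,\ O(\alpha/(n\sigma)^2)\big)$-RDP.

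Bounds of this form are known (Abadi et al., 2016; Bun et al., 2018). We include a short proof to keep the paper self-contained.

## 3 METHODS

CE-PSGM uses the randomizer $\mathcal M_L(g;C)$ of Duchi et al. (2018). For $\|g\|\le C$, it first picks a unit vector $\hat g=\pm g/\|g\|$ with mean $g/C$, using any fixed axis if $g=0$. It then draws $\omega$ from the unit sphere with density $1+\tanh(\epsilon_0/2)\operatorname{sign}\langle\omega,\hat g\rangle$ relative to the uniform law. The output is $\sqrt\kappa\,C\omega$, where

$$\sqrt\kappa=\coth(\epsilon_0/2)/a_d,\qquad a_d=\mathbb E_{\rm unif}|\omega_1| .$$

If $C=0$, the output is $0$.

The densities for any two inputs differ by a factor of at most $e^{\epsilon_0}$. By symmetry, $\mathbb E[\omega\mid\hat g]=\hat g/\sqrt\kappa$. Writing a standard Gaussian vector as its length times its direction gives $a_d\ge\sqrt{2/(\pi d)}$, and Cauchy–Schwarz gives $a_d\le1/\sqrt d$. Hence, for $\epsilon_0=O(1)$,

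$$\mathbb E\,\mathcal M_L(g;C)=g,\qquad \|\mathcal M_L(g;C)\|^2=\kappa C^2,\qquad d\le\kappa=O(d/\epsilon_0^2). \tag{3.1}$$

---

**Algorithm 1** CE-PSGM of [W], with local steps indexed from $0$

**Input:** $x_0=x_{-1}$, rounds $R$, local steps $K$, batch parameters $b_0,b$ with $b_0,Kb\le n$, and $\eta,\beta,\sigma,\epsilon_0$.

**For** $r=0,\dots,R-1$:

1. Each client samples $b_0$ records if $r=0$, and $Kb$ records otherwise. For each sampled record $z$ it sends the shuffler
$$g^1=\mathcal M_L\big(\nabla f(x_r;z)-\nabla f(x_{r-1};z);\ L\|x_r-x_{r-1}\|\big),\qquad g^2=\mathcal M_L\big(\nabla f(x_r;z);\ G\big).$$
2. The server receives the two shuffled lists and computes their means $\bar g_r^1,\bar g_r^2$. It sets $\bar v_0=\bar g_0^2$ and, for $r\ge1$,
$$\bar v_r=(1-\beta)(\bar v_{r-1}+\bar g_r^1)+\beta\bar g_r^2 .$$
3. Client $m_r=1+(r\bmod M)$ starts from $w_{r,0}=x_r$ and $v_{r,0}=\bar v_r$. It takes the steps $w_{r,k+1}=w_{r,k}-\eta v_{r,k}$ for $0\le k<K$. For $k\ge1$, with a fresh batch $\mathcal B$ of size $b$ and a fresh $\zeta\sim N(0,I)$,
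$$v_{r,k}=v_{r,k-1}+\frac1b\sum_{z\in\mathcal B}\big(\nabla f(w_{r,k};z)-\nabla f(w_{r,k-1};z)\big)+\sigma L\|w_{r,k}-w_{r,k-1}\|\,\zeta .$$
4. The client returns $x_{r+1}=w_{r,K}$.

**Output:** $\widetilde x$, uniform among the $w_{r,k}$ with $0\le r<R$ and $0\le k<K$.

---

Each input of $\mathcal M_L$ is clipped to the stated radius, and each summand in step 3 is clipped to radius $L\|w_{r,k}-w_{r,k-1}\|$. Under Assumptions 2.1 and 2.2, clipping has no effect. The privacy proof uses only the clipping, so it applies to arbitrary losses and clipping constants.

In step 1, $g^2$ is evaluated at $x_r$, as it is in the utility proof of [W]. Their pseudocode prints $x_{r-1}$, and with that index the utility theorem is false (Example A.1).

## 4 MAIN RESULTS

Fix a constant $A$ and assume $0<\epsilon_0\le A$ and $0<\epsilon\le A\Lambda$. The noise is calibrated as in [W, (A.3)–(A.4)], with a constant $C_\star>0$:

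$$\epsilon^2=C_\star\,\epsilon_0^2\,\Lambda\,\frac{b_0+RKb}{Mn^2},\qquad \sigma^2=C_\star\Lambda\max\Big\{\frac{K\,(R/M)}{n^2\epsilon^2},\ \frac1{b^2\epsilon}\Big\}. \tag{4.1}$$

**Theorem 4.1 (Privacy of CE-PSGM).** Let $C_\star$ be sufficiently large in terms of $A$. If $R\ge M$, the joint release of all shuffled lists, all iterates and the output of Algorithm 1 is $(\epsilon,\delta)$-DP. If $R<M$, the same holds with $R/M$ replaced by $1$ in (4.1).

The condition $M\min\{b_0,Kb\}=\Omega(\Lambda/\epsilon)$ of [W] is not needed. Their proof counts $\lceil R/M\rceil$ visits to each client and then drops the ceiling. For $R<M$ the ceiling cannot be dropped (Example A.3). This issue does not affect the next theorem, which holds for all $R$ and $M$.

**Theorem 4.2 (Utility of CE-PSGM).** Let Assumptions 2.1–2.3 and (4.1) hold, and set

$$\beta=\max\Big\{\frac1R,\ \min\Big\{\frac{(Mn\epsilon)^{2/3}(D_FL)^{2/3}}{d^{1/3}RG^{4/3}},\ \frac{(MKb)^{1/3}(D_FL)^{2/3}}{R^{2/3}G^{4/3}}\Big\}\Big\},$$

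$$\eta_\star=\min\Big\{\frac{\sqrt{\beta Mb}}{\sqrt KL},\ \frac{\sqrt\beta\,Mn\epsilon}{\sqrt{dR}\,KL},\ \frac1L,\ \frac1{K\tau},\ \frac{\sqrt b}{\sqrt KL},\ \frac1{\sqrt{Kd}\,L\sigma}\Big\}.$$

Assume $\beta\le1$ and $1/(Rb_0)\le\beta^2/(Kb)$. Put $\lambda=(1+\Lambda)\big(1+\frac{b_0}{RKb}\big)$ and take $\eta=c\,\eta_\star/\sqrt\lambda$, where $c>0$ is sufficiently small in terms of $A$ and $C_\star$. Then

$$\begin{aligned}\mathbb E\|\nabla F(\widetilde x)\|^2\le O(\lambda)\Bigg[&\underbrace{\frac{D_F\tau}R+\frac{D_FL}{RK}+\frac{D_FL}{R\sqrt{Kb}}+\Big(\frac{D_FLG}{MKbR}\Big)^{2/3}+\frac{G^2}{MKbR}}_{\text{optimization}}\\ &+\underbrace{\frac{D_FL\sqrt d}{Rb\sqrt{K\epsilon}}+\frac{D_FL\sqrt d}{n\epsilon\sqrt{RM}}}_{\text{local noise}}+\underbrace{\frac{(dD_FLG)^{2/3}}{(Mn\epsilon)^{4/3}}+\frac{dG^2}{(Mn\epsilon)^2}}_{\text{server noise}}\Bigg],\end{aligned} \tag{4.2}$$

where the implied constant depends only on $A$, $C_\star$ and $c$.

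We now compare this with the statement in [W].

*The factor $\lambda$.* Since $\beta\ge1/R$, the hypothesis on $b_0$ never requires more than $RKb$ samples. For $b_0=O(RKb)$, we have $\lambda=O(1+\log(1/\delta))$. Then $c$ and $\lambda$ are the constant and logarithmic factors that the proof in [W] suppresses in its step size and its bound. For $b_0\gg RKb$, the statement in [W] is false (Example A.2). The dependence on $b_0$ is lost in [W, (A.10)], where the variance of the randomizer is divided by $Mn$ although only $MKb$ reports are averaged.

*The mini-batch terms.* Our fourth term is smaller than theirs by a factor $R^{2/3}$. Their first server term carries a factor $1+\ell+\ell^{1/3}$, with $\ell=Mn\epsilon/\sqrt{RdMKb}$, which is absent here. Moreover, (A.7) below gives $1/(MKbR)=O(\lambda d/(Mn\epsilon)^2)$. So, up to one more factor $\lambda$, the server terms dominate both terms that contain $MKbR$.

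*The local terms.* These are the terms derived in the proof in [W]. Their theorem displays the denominators $R\sqrt{K\epsilon b}$ and $\sqrt{RMn\epsilon}$ instead. That form also follows when $\epsilon_0\ge1$, which [W, Lemma 2.7] requires. Indeed, by $b\ge1$, (4.1) and $\epsilon\le A\Lambda$, both of our denominators are then $\Omega(R\sqrt{K\epsilon b})$.

## 5 CONCLUSION AND FUTURE WORK

The utility of CE-PSGM follows from one error identity, one variance bound and the descent inequality. Its privacy follows from two direct moment computations. We have not examined whether (4.2) is optimal, or whether the proof of Lemma 2.6 can be adapted to give the sharp dependence on large $\epsilon_0$.

## REFERENCES

M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. *CCS*, 2016.

B. Balle, G. Barthe, and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*, 2018.

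B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.

M. Bun, C. Dwork, G. N. Rothblum, and T. Steinke. Composable and versatile privacy via truncated CDP. *STOC*, 2018.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 113(521):182–201, 2018.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. *FOCS*, 2021.

V. Feldman, A. McMillan, and K. Talwar. Stronger privacy amplification by shuffling for Rényi and approximate differential privacy. *SODA*, 2023.

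A. M. Girgis, D. Data, S. Diggavi, A. T. Suresh, and P. Kairouz. On the Rényi differential privacy of the shuffle model. *CCS*, 2021a.

A. M. Girgis, D. Data, and S. Diggavi. Rényi differential privacy of the subsampled shuffle model in distributed learning. *NeurIPS*, 2021b.

X. Jiang, A. Rodomanov, and S. U. Stich. Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327, 2025.

A. Karagulyan, E. Shulgin, A. Sadiev, and P. Richtárik. SPAM: Stochastic proximal point method with momentum variance reduction for non-convex cross-device federated learning. arXiv:2405.20127, 2024.

L. Lei, C. Ju, J. Chen, and M. I. Jordan. Non-convex finite-sum optimization via SCSG methods. *NeurIPS*, 2017.

Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

A. Lowy, A. Ghafelebashi, and M. Razaviyayn. Private non-convex federated learning without a trusted server. *AISTATS*, 2023.

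I. Mironov. Rényi differential privacy. *CSF*, 2017.

T. Murata and T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. *ICML*, 2023.

L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

[W] L. Wang, X. Zhou, K. K. Patel, L. Tang, and A. Saha. Efficient private federated non-convex optimization with shuffled model. *ICLR Workshop on Privacy Regulation and Protection in Machine Learning*, 2024.

## A APPENDIX

### A.1 ADDITIONAL RESULTS

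The following examples justify the three corrections made above. They are not used in the proofs.

Take $L=\epsilon_0=1$. Let $f_G$ be a radial, convex, $C^2$ function that is $1$-smooth and $G$-Lipschitz and equals $\|x\|^2/2$ for $\|x\|\le G/2$. In the first two examples, $M=1$, $\delta$ is fixed, and every record has loss $f_G$. In both, the hypotheses of [W] hold and $\eta_\star=1$ once the growing parameter is large. We allow any step size with $1/\operatorname{polylog}(n)\le\eta\le1$.

**Example A.1 (Evaluating $g^2$ at $x_{r-1}$).** Take $d=x_0=1$, $R=2$, $b=K^4$, $b_0=2Kb$, $n=20Kb$ and $G=K^{5/4}$, and let $K\to\infty$. Then $\beta=1/2$, and the claimed rate is $O(1/K)$ up to logarithms.

The server noise has variance $O(K^{-5/2})$, and the accumulated local noise has variance $O(K\sigma^2)=O(K^{-3})$. The local updates are contractions, so the iterates follow their noiseless values uniformly, in probability. Thus $x_1\to0$, while the printed index gives $\bar v_1\to1/2$. In the second round $v_{1,k}=w_{1,k}+1/2+o(1)$, so all but $o(K)$ of its iterates approach $-1/2$. Hence $\liminf\mathbb E\|\nabla F(\widetilde x)\|^2\ge1/8$.

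**Example A.2 ($b_0\gg RKb$).** Take $K=G=1$, $R=3$, $x_0=0$, $b=d^4$, $b_0=d^5$ and $n=10d^5$, and let $d\to\infty$. Then $D_F=0$, $\beta=1/3$ and $(n\epsilon)^2\asymp d^5$, so the claimed rate is $O(d^{-4})$ up to logarithms.

By (3.1), the reports $g^2$ of round $1$ alone give $\mathbb E\|x_2\|^2\ge\eta^2\beta^2(\kappa-1)/b=\Omega(\eta^2d^{-3})$. We always have $\|x_2\|=O(d)$. Hoeffding's inequality in each coordinate shows that $\|x_2\|\le1/2$ except with probability $e^{-\Omega(d)}$. Therefore $\mathbb E\|\nabla F(\widetilde x)\|^2=\Omega(\eta^2d^{-3})$.

**Example A.3 (Privacy for $R\ll M$).** Take $d=G=R=b=b_0=1$, $K=2$, $n=20$, $x_0=0$, $0<\eta\le1/5$ and $\delta=1/M$, with $M$ large and odd. Then (4.1) gives $\epsilon\asymp\sqrt{\Lambda/M}$ and $\sigma^2\asymp\Lambda/\epsilon$. In one dataset every loss is $x$. In the other, one record of client $1$ has loss $f_1$.

Here $0<|w_{0,1}|\le1/2$. From $\bar v_0$ and $x_1$, the server can compute $(v_{0,1}-v_{0,0})/w_{0,1}$. Its law is $N(0,\sigma^2)$ on the first dataset and $\frac{19}{20}N(0,\sigma^2)+\frac1{20}N(1,\sigma^2)$ on the second. The probabilities that it is positive differ by $\Omega(1/\sigma)\gg\epsilon+\delta$, which violates $(\epsilon,\delta)$-DP.

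### A.2 PROOF OF PRIVACY GUARANTEES

We use the following standard facts.

- By Jensen's inequality, $H_\alpha$ is jointly convex in $(P,Q)$ and does not increase under post-processing.
- At a fixed order $\alpha$, RDP parameters add under adaptive composition. Moreover, $(\alpha,\rho)$-RDP implies $(\rho+\Lambda/(\alpha-1),\delta)$-DP (Mironov, 2017, Propositions 1 and 3).
- By Taylor's theorem, every random variable $X$ with $\mathbb EX\le0$ satisfies

$$\mathbb Ee^X\le1+\tfrac12\mathbb E\big[X^2e^{|X|}\big]. \tag{A.1}$$

**Reduction to one slot.** Both lemmas start from a standard coupling (see Balle et al., 2018). Suppose the adjacent datasets hold $z$ and $z'$ at the index where they differ, and let $\gamma=B/n$. To draw a batch of size $B<n$ at that client, first draw $B$ of the other indices and mark one of them uniformly. Then, with probability $\gamma$, replace the marked index by the differing one. The resulting batch is uniform.

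By joint convexity, we may condition on all sampling choices except this last coin. Every sampled record is then fixed and common to both datasets, except in one slot. That slot holds $z$ (respectively $z'$) with probability $\gamma$, and a common record $z_0$ otherwise. For $B=n$ the same description holds with $\gamma=1$.

*Proof of Lemma 2.6.* The report from the special slot has law $\mu=(1-\gamma)P_{z_0}+\gamma P_z$ or $\mu'=(1-\gamma)P_{z_0}+\gamma P_{z'}$. Almost everywhere, the densities of $P_{z_0},P_z,P_{z'}$ lie between their minimum and $\theta$ times their minimum. Hence

$$d\mu/d\mu'=1+h,\qquad \mathbb E_{\mu'}h=0,\qquad |h|\le\gamma(\theta-1).$$

Every other report has a law that dominates $\mu'/\theta$. We can therefore generate it by drawing a *clone* from $\mu'$ with probability $1/\theta$, and drawing from a residual law otherwise. Condition on which reports are clones and on the values of the residual draws. This information has the same distribution under both datasets.

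The output is now a post-processing of the shuffled list $Y_1,\dots,Y_J$ formed by the special report and the clones, where $J\sim1+\operatorname{Bin}(MB-1,1/\theta)$. Under the second dataset this list is i.i.d. with law $\mu'$. Under the first, one uniformly placed entry has law $\mu$ instead. The likelihood ratio is thus $1+\frac1J\sum_jh(Y_j)$. Since $1+x\le e^x$,

$$H_\alpha\le\mathbb Ee^X,\qquad X=\frac\alpha J\sum_{j=1}^Jh(Y_j),\qquad Y_j\overset{\text{i.i.d.}}\sim\mu' .$$

Put $t=\alpha\gamma(\theta-1)$ and $\nu=MB/\theta$, so that $|X|\le t$. If $t\ge\nu/16$, then $\mathbb Ee^X\le e^t\le e^{16t^2/\nu}$.

Suppose instead that $t<\nu/16$. Hoeffding's lemma bounds $\mathbb E[e^X\mid J]$ by $e^{t^2/(2J)}$, and (A.1) bounds it by $1+t^2e^t/2$. Use the first bound when $J\ge\nu/2$ and the second otherwise. Since $J$ stochastically dominates $\operatorname{Bin}(MB,1/\theta)$, the Chernoff bound gives $\mathbb P(J<\nu/2)\le e^{-\nu/8}$. Hence

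$$\mathbb Ee^X\le e^{t^2/\nu}+\tfrac12t^2e^{-\nu/16}\le e^{t^2/\nu}+8t^2/\nu\le e^{9t^2/\nu}.$$

In both cases $\log H_\alpha\le16t^2/\nu$. Dividing by $\alpha-1\ge\alpha/2$ proves the lemma. □

*Proof of Lemma 2.7.* Put $\gamma=b/n$ and $s=2/(b\sigma)$, so that $\alpha s^2\le1/4$. After the reduction to one slot, a translation and a rescaling, the two laws are

$$P=(1-\gamma)N(0,I)+\gamma N(a,I),\qquad Q=(1-\gamma)N(0,I)+\gamma N(a',I),\qquad \|a\|,\|a'\|\le s .$$

At a point $x$, their log-likelihood ratio is $Z=\psi(y)-\psi(y')$, where

$$\psi(y)=\log(1-\gamma+\gamma e^y),\qquad y=\langle a,x\rangle-\tfrac12\|a\|^2,\qquad y'=\langle a',x\rangle-\tfrac12\|a'\|^2 .$$

Under $Q$, the point $x$ is a standard Gaussian vector shifted by $0$ or $a'$. Hence $|y|+|y'|\le sU$, where $U=|g|+|g'|+2$ and $g,g'$ are possibly dependent standard normal variables.

We have $\psi(0)=0$, $\psi'(0)=\gamma$, $0\le\psi'(y)\le\gamma e^{|y|}$ and $0\le\psi''\le1/4$. With $t=\alpha\gamma s$, the first-order and second-order Taylor bounds for $\psi$ give

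$$\alpha|Z|\le tUe^U,\qquad \alpha|Z|\le tU+U^2/32\le8t^2+U^2/16 .$$

Jensen's inequality gives $\mathbb E_QZ\le0$, so (A.1) yields

$$H_\alpha=\mathbb E_Qe^{\alpha Z}\le1+\tfrac12t^2e^{8t^2}\,\mathbb E\big[U^2e^{2U+U^2/16}\big]\le e^{O(t^2)} .$$

The last expectation is bounded by an absolute constant because $U^2\le6\max\{g^2,g'^2\}+12$ and $6/16<1/2$. Substituting $t=2\alpha/(n\sigma)$ and dividing the exponent by $\alpha-1$ proves the lemma. □

*Proof of Theorem 4.1.* The two lists of a round come from the same batches, so we treat each pair $(g^1,g^2)$ as one report. Given the past, this report satisfies the hypothesis of Lemma 2.6 with $\theta=e^{2\epsilon_0}$, and $\theta(\theta-1)^2=O(\epsilon_0^2)$. The two shuffled lists are a post-processing of the shuffled pairs.

A record is exposed to at most $K\lceil R/M\rceil$ local steps. Given the past, each increment $v_{r,k}-v_{r,k-1}$ is a known multiple of a release of the form in Lemma 2.7.

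Take $\alpha=2+2\Lambda/\epsilon\le2(A+1)\Lambda/\epsilon$. If $C_\star\ge32(A+1)$, then (4.1) gives $\alpha\le b^2\sigma^2/16$. By composition, the whole release is $(\alpha,\rho)$-RDP with

$$\rho=O\Big(\frac{\alpha\epsilon_0^2(b_0+RKb)}{Mn^2}+\frac{\alpha K\lceil R/M\rceil}{n^2\sigma^2}\Big)=O\Big(\frac{\alpha\epsilon^2}{C_\star\Lambda}\Big)=O\Big(\frac\epsilon{C_\star}\Big).$$

The implied constants depend only on $A$, so $\rho\le\epsilon/2$ for large $C_\star$. Since also $\Lambda/(\alpha-1)\le\epsilon/2$, the release is $(\epsilon,\delta)$-DP. □

### A.3 PROOF OF UTILITY GUARANTEES

We first extend the usual bound for sampling without replacement (see Lei et al., 2017) to random vectors. This lets us treat sampling and randomization together.

**Lemma A.4.** Let $Y_1,\dots,Y_n$ be independent random vectors of norm at most $a$. Their average over an independent batch of size $B$ has mean $\mu=\frac1n\sum_i\mathbb EY_i$ and variance at most $a^2/B$.

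*Proof.* List the batch in random order. Each draw has mean $\mu$ and variance at most $a^2$. Put $c_i=\mathbb EY_i-\mu$, so that $\sum_ic_i=0$. Two distinct centered draws have expected inner product

$$\frac{\sum_{i\ne j}\langle c_i,c_j\rangle}{n(n-1)}=-\frac{\sum_i\|c_i\|^2}{n(n-1)}\le0 .$$

Expanding the square proves the claim. □

The next proposition contains the whole convergence argument.

**Proposition A.5.** Let Assumptions 2.1–2.3 hold, with $0<\beta\le1$ and $1/(Rb_0)\le\beta^2/(Kb)$. Put

$$u=\frac\kappa{MKb},\qquad \bar L=\max\Big\{KL\sqrt{u/\beta},\ L,\ K\tau,\ L\sqrt{K/b},\ L\sigma\sqrt{Kd}\Big\}.$$

If $0<\eta\le1/(5\bar L)$, then

$$\mathbb E\|\nabla F(\widetilde x)\|^2\le\frac{2D_F}{\eta RK}+9\beta uG^2 .$$

*Proof.* Let $\operatorname{Avg}$ denote expectation averaged over $0\le r<R$ and $0\le k<K$. Put $V=\operatorname{Avg}\|v_{r,k}\|^2$, which is finite by induction on the steps. Smoothness gives

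$$F(w-\eta v)\le F(w)-\frac\eta2\Big(\|\nabla F(w)\|^2-\|v-\nabla F(w)\|^2+(1-\eta L)\|v\|^2\Big).$$

Summing over all $RK$ steps and using $\eta L\le1/5$, we obtain

$$\mathbb E\|\nabla F(\widetilde x)\|^2\le\frac{2D_F}{\eta RK}+\operatorname{Avg}\|v_{r,k}-\nabla F(w_{r,k})\|^2-\frac45V. \tag{A.2}$$

Let $e_r=\bar v_r-\nabla F(x_r)$, and define the local noise $\xi_{r,j}$ by

$$v_{r,j}-v_{r,j-1}=\nabla F_{m_r}(w_{r,j})-\nabla F_{m_r}(w_{r,j-1})+\xi_{r,j}.$$

The gradients of $F_{m_r}$ telescope, which gives the identity

$$v_{r,k}-\nabla F(w_{r,k})=\big[\Delta_{m_r}(w_{r,k})-\Delta_{m_r}(x_r)\big]+\sum_{j=1}^k\xi_{r,j}+e_r. \tag{A.3}$$

We bound its three terms in turn.

**Heterogeneity.** By Cauchy–Schwarz, $\|w_{r,k}-x_r\|^2\le\eta^2K\sum_{j<K}\|v_{r,j}\|^2$ for $0\le k\le K$. Hence

$$\operatorname{Avg}\|w_{r,k}-x_r\|^2\le\eta^2K^2V,\qquad \operatorname{Avg}\|x_{r+1}-x_r\|^2\le\eta^2K^2V. \tag{A.4}$$

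Since $\Delta_{m_r}$ is $\tau$-Lipschitz, the first term of (A.3) has average square at most $\tau^2\eta^2K^2V\le V/25$.

**Local noise.** By Lemma A.4, given the past, $\xi_{r,j}$ has mean zero and variance at most $(1/b+d\sigma^2)L^2\eta^2\|v_{r,j-1}\|^2$. Martingale differences are orthogonal, so the second term has average square at most $K(1/b+d\sigma^2)L^2\eta^2V\le2V/25$.

**Server noise.** For $r\ge1$, the vector $\bar v_r-(1-\beta)\bar v_{r-1}$ is the average of the vectors $(1-\beta)g^1+\beta g^2$ over $M$ independent batches of size $Kb$. By (3.1), its conditional mean is $\nabla F(x_r)-(1-\beta)\nabla F(x_{r-1})$, and each averaged vector has norm at most $\sqrt\kappa\,(L\|x_r-x_{r-1}\|+\beta G)$. Thus $e_r$ equals $(1-\beta)e_{r-1}$ plus conditionally centered noise, and Lemma A.4 gives

$$\mathbb E\|e_r\|^2\le(1-\beta)\mathbb E\|e_{r-1}\|^2+2uL^2\,\mathbb E\|x_r-x_{r-1}\|^2+2u\beta^2G^2. \tag{A.5}$$

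The same lemma and the hypothesis on $b_0$ give $\mathbb E\|e_0\|^2\le\kappa G^2/(Mb_0)\le Ru\beta^2G^2$. Add this to the sum of (A.5) over $1\le r<R$, rearrange, and apply (A.4):

$$\operatorname{Avg}\|e_r\|^2\le3\beta uG^2+\frac{2u}\beta L^2\eta^2K^2V\le3\beta uG^2+\frac{2V}{25}. \tag{A.6}$$

The average square of (A.3) is at most three times the sum of these three bounds, that is, at most $9\beta uG^2+\frac35V$. Substituting this in (A.2) proves the proposition. □

*Proof of Theorem 4.2.* By (3.1) and (4.1),

$$\frac1{MKb}\le u=O\Big(\frac d{\epsilon_0^2MKb}\Big)=O\Big(\lambda\,\frac{dR}{(Mn\epsilon)^2}\Big). \tag{A.7}$$

Put $q=\max\{1/(MKb),\ dR/(Mn\epsilon)^2\}$. In terms of $q$, the parameters of the theorem are

$$\beta=\max\Big\{\frac1R,\ \Big(\frac{D_FL}{RG^2\sqrt q}\Big)^{2/3}\Big\},\qquad \frac1{\eta_\star}=\max\Big\{KL\sqrt{q/\beta},\ L,\ K\tau,\ L\sqrt{K/b},\ L\sigma\sqrt{Kd}\Big\}.$$

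Since $u=O(\lambda q)$, we have $\bar L=O(\sqrt\lambda/\eta_\star)$. Proposition A.5 therefore applies for small $c$, and it gives

$$\mathbb E\|\nabla F(\widetilde x)\|^2\le O(\sqrt\lambda)\Big[\frac{D_F\tau}R+\frac{D_FL}{RK}+\frac{D_FL}{R\sqrt{Kb}}+\frac{D_FL\sigma\sqrt d}{R\sqrt K}\Big]+O(\lambda)\Big[\frac{D_FL}R\sqrt{\frac q\beta}+\beta qG^2\Big].$$

By (4.1), the term containing $\sigma$ is $O(\sqrt\Lambda)$ times the sum of the two local terms of (4.2). By the choice of $\beta$, the last bracket is at most

$$2\Big(\frac{D_FLG\,q}R\Big)^{2/3}+\frac{G^2q}R .$$

Substituting $q/R=\max\{1/(MKbR),\ d/(Mn\epsilon)^2\}$ gives the remaining four terms of (4.2). □
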